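# Slow tree approximation with shearlet frames

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every sufficiently regular shearlet frame is known to give the tree approximation rate $n^{-1+\varepsilon}$ for cartoon images in $L_2(\mathbb R^2)$, provided that the approximant is assembled from the dual frame. We show that this proviso cannot be removed. For every $0<s<1$ we construct a well-conditioned shearlet frame with band-limited Schwartz generators whose own elements approximate every nonzero cartoon image at exactly the rate $n^{-s}$. This holds with or without the tree constraint, and with freely chosen coefficients. For every $\varepsilon>0$ we also construct compactly supported frames, of any prescribed finite regularity, whose worst-case error is at least of order $n^{-1/2-\varepsilon}$. It is at least of order $n^{-\varepsilon}$ if the roots of the trees stay in a fixed finite set, or if the coefficients stay bounded in $\ell_2$. On the other hand, every sufficiently regular shearlet frame retains some algebraic rate. As an application we obtain regular shearlet frames none of whose duals is a regular system of shearlet molecules.

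**Contents**

1. Introduction
2. Preliminaries
3. The Saturation Result
4. Slow Approximation for Compactly Supported Systems
5. Applications to Dual Frames and Image Coding

## 1 Introduction

Much of the interest in curvelets and shearlets comes from their performance on cartoon images, which are functions that are smooth away from a smooth curve. With $n$ terms such a function can be approximated to within $n^{-1+\varepsilon}$ [1, 7, 9], whereas wavelets give $n^{-1/2}$. Grohs [4] proved that the shearlet rate persists when the retained indices must form a tree. Following [2], he derived from this an almost optimal image coder.

The coder uses compactly supported shearlets, and to reach them Grohs extends his theorem from one Parseval frame to all sufficiently regular shearlet frames [4, Theorems 14 and 20, Corollary 19]. In this step the approximant changes. The shearlets are used to compute the coefficients, but the image is rebuilt from the *dual* frame, which in general has no explicit form. The same is true of the $n$-term results in [6, 9]. One would prefer an approximant made of the shearlets themselves.

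Several partial results point in this direction. The canonical dual inherits some localization from the frame, with a loss that depends on the frame bounds and on the Gramian [5]. Explicit duals are available for a modified kind of shearlet system [10]. The strongest result we know of is due to Voigtlaender and Pein [15]. In a slightly different normalization, they obtain the $n$-term rate $n^{-1+\varepsilon}$ with the shearlets themselves once the sampling grid is sufficiently fine, depending on the generators. They also explain why [5] does not settle the matter for a given shearlet frame [15, Section 1.2], and they show that analysis and synthesis sparsity can differ for general frames.

The purpose of this paper is to show that regularity and the frame property together guarantee no fixed rate at all. Our main result, Theorem 8, gives for each $0<s<1$ a band-limited shearlet frame whose elements approximate *every* nonzero cartoon image at exactly the rate $n^{-s}$. The frame bounds are $1/2$ and $4$ for all $s$, and the dual frame has the rate $n^{-1+\varepsilon}$. Nothing worse can happen, since by Proposition 7 some algebraic rate always survives.

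Theorem 13 treats compactly supported generators of any finite regularity. Here the exponent can be made arbitrarily small for trees with roots in a fixed finite set, which are the trees used for coding. For unrestricted approximants it can be forced down to $1/2+\varepsilon$, essentially the exponent of wavelets.

The idea of spoiling a dual system by adding a finer-scale term to the generator comes from the wavelet examples of Tchamitchian and Lemarié, see [14, 12, 3]. Those examples are Riesz bases, so there is only one expansion to examine. With a redundant frame a bad canonical dual proves little, because another choice of coefficients might be sparse. We therefore construct functionals that vanish exactly on whichever $n$ shearlets the approximant uses. In the compactly supported case this requires prescribing infinitely many Radon projections of one generator on a Cantor set.

### 1.1 Outline

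Section 2 fixes the setting, quotes the known estimates that we need and introduces a reference frame. All our examples are small perturbations of this frame. Section 3 contains the band-limited construction and Section 4 the compactly supported one. In Section 5 we draw conclusions for dual frames and for coding.

### 1.2 Notation

We write $X\lesssim Y$ if $X\le CY$ with a constant $C$ independent of the running parameters, and $X\sim Y$ if both $X\lesssim Y$ and $Y\lesssim X$. We put $\mathbf e(t):=e^{2\pi\mathrm i t}$ and $\hat f(\xi):=\int f(x)\mathbf e(-x\cdot\xi)\,dx$. The *spectrum* of $f$ is the support of $\hat f$. For integers $l$ we write $\langle l\rangle:=1+|l|$. The floor of a vector is taken componentwise. As in [4], all approximation errors are measured in $L_2(\mathbb R^2)$.

## 2 Preliminaries

### 2.1 Cartoon Images

We use the class $\mathcal F$ of [4, Section 2.1]. Its elements are the functions $f=f_0+f_1\chi_B$, where $f_0,f_1$ are supported in $[0,1]^2$ and have $C^2$ norm at most one. The set $B\subset[0,1]^2$ is star-shaped, and its boundary has a $C^2$ radius function whose second derivative obeys a fixed bound. The geometry of $B$ enters only through Theorem 4 below.

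### 2.2 Shearlets

Let
$$A=A_0:=\begin{pmatrix}4&0\\0&2\end{pmatrix},\quad B_0:=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad A_1:=\begin{pmatrix}2&0\\0&4\end{pmatrix},\quad B_1:=B_0^T .$$
The index set $\Lambda$ is the disjoint union of $\Lambda_{-1}:=\mathbb Z^2$ and
$$\Lambda_j:=\{(j,l,k,d):\ |l|\le2^j,\ k\in\mathbb Z^2,\ d\in\{0,1\}\},\qquad j\ge0 .$$
For $\lambda\in\Lambda_j$ we put $|\lambda|:=j$.

**Definition 1.** Given $\varphi,\psi\in L_2(\mathbb R^2)$, let $\psi^{(0)}:=\psi$ and $\psi^{(1)}(x_1,x_2):=\psi(x_2,x_1)$. The *shearlet system* $\Sigma(\varphi,\psi)=(\sigma_\lambda)_{\lambda\in\Lambda}$ consists of
$$\sigma_k:=\varphi(\cdot-k),\qquad \sigma_{(j,l,k,d)}:=2^{3j/2}\psi^{(d)}(B_d^lA_d^j\cdot-k).$$
It is a *frame* with bounds $\alpha_1,\alpha_2>0$ if the analysis operator $\mathcal Cf:=(\langle f,\sigma_\lambda\rangle)_\lambda$ satisfies $\alpha_1\|f\|_2^2\le\|\mathcal Cf\|_2^2\le\alpha_2\|f\|_2^2$.

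We have set the sampling constant equal to one, since any other value is obtained by dilating the whole system. As in [7], we keep both extreme shears $l=\pm2^j$. The tree structure is that of [4, Definition 2].

**Definition 2.** The *parent* of $(0,l,k,d)$ is $B_d^{-l}k\in\Lambda_{-1}$. For $j\ge1$ and $l=2l'+e$ with $e\in\{0,1\}$, the parent of $(j,l,k,d)$ is $(j-1,l',\lfloor A_d^{-1}B_d^{-e}k\rfloor,d)$. A *tree* is a subset of $\Lambda$ that is closed under taking parents. Its elements in $\Lambda_{-1}$ are its *roots*.

The centre $A_d^{-j}B_d^{-l}k$ of a shearlet lies within $O(2^{-j})$ of the centre of its parent. For compactly supported generators, all descendants of a finite set of roots are therefore supported in one bounded set.

We study the errors
$$e_n(f):=\inf\Big\{\Big\|f-\sum_{\lambda\in I}c_\lambda\sigma_\lambda\Big\|_2:\ |I|\le n,\ c_\lambda\in\mathbb C\Big\}$$
and $t_n(f)$, the same infimum taken over trees $I$. Clearly $e_n(f)\le t_n(f)$.

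**Definition 3.** Let $m_k=a^{(k)}(\cdot-k)$ and $m_\lambda=2^{3j/2}a^{(\lambda)}(B_d^lA_d^j\cdot-k)$ for $\lambda=(j,l,k,d)$. We call $(m_\lambda)_{\lambda\in\Lambda}$ a system of *shearlet molecules of regularity $R$* if the following two conditions hold.

- For all $N$ and $|\alpha|\le R$ we have $|D^\alpha a^{(\lambda)}(x)|\le C_N(1+|x|)^{-N}$, uniformly in $\lambda$.
- For $j\ge0$ and $0\le i<R$ we have $\int x_{1+d}^{\,i}\,a^{(\lambda)}(x)\,dx_{1+d}=0$.

This is a special case of [4, Definition 16]. We need the following known estimates.

**Theorem 4** ([4, Lemma 12, Theorem 18 and (7)], based on [7, 8]; see also [6]). *There is $R_0$ such that every system of shearlet molecules of regularity $R_0$ satisfies*
$$\sup_{f\in\mathcal F}\sum_{\lambda}(|\lambda|+2)\,|\langle f,m_\lambda\rangle|^p<\infty\quad\text{for all }p>2/3,\tag{1}$$
$$\sum_{\mu\in\Lambda_j}|\langle m_\lambda,m_\mu\rangle|\lesssim4^{-|j-|\lambda||}.\tag{2}$$

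The shear $l=2^j$, which is omitted in [4], is covered as well, because one factor $B_d$ can be absorbed into $a^{(\lambda)}$. None of our lower bounds on $e_n$ or $t_n$ depends on Theorem 4.

Trees will be produced by the thresholding argument of [2, 4], in the following form. For a sequence $c$, let $c^\sharp_\lambda$ be the supremum of $|c_\mu|$ over $\mu=\lambda$ and all descendants $\mu$ of $\lambda$. Counting ancestors gives
$$\|c^\sharp\|_p^p\le\sum_\lambda(|\lambda|+2)|c_\lambda|^p.\tag{3}$$
For $p\le1$ the quantity $\|c^\sharp\|_p^p$ is subadditive in $c$.

**Lemma 5.** *Let $\Sigma(\varphi,\psi)$ be a frame, $0<p<2$ and $f=\sum_\lambda(c_\lambda+c'_\lambda)\sigma_\lambda$. Then*
$$t_n(f)\lesssim n^{1/2-1/p}\|c^\sharp\|_p+\|c'\|_2 .$$

*Proof.* Let $\tau:=n^{-1/p}\|c^\sharp\|_p$. The set $\{\lambda:c^\sharp_\lambda>\tau\}$ is a tree with at most $n$ elements. The sum of $|c_\lambda|^2$ over its complement is at most $\tau^{2-p}\|c^\sharp\|_p^p=n^{1-2/p}\|c^\sharp\|_p^2$. It remains to use that $\mathcal C^*$ is bounded. □

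### 2.3 A Reference Frame

Fix smooth even Meyer-type windows $w_1,w_2:\mathbb R\to[0,1]$ as follows.

- The window $w_1$ vanishes unless $\frac3{32}<|t|<\frac12$, equals one for $\frac18\le|t|\le\frac38$, and satisfies $\sum_{j\in\mathbb Z}w_1(4^{-j}t)^2=1$ for $t\neq0$.
- The window $w_2$ vanishes unless $|t|<\frac23$, equals one for $|t|\le\frac13$, and satisfies $\sum_{l\in\mathbb Z}w_2(t-l)^2=1$.

Put $\hat\psi_0(\xi):=w_1(\xi_1)w_2(\xi_2/\xi_1)$. Let $\hat\varphi_0$ be smooth and even with values in $[0,1]$, equal to one on $[-\frac18,\frac18]^2$ and supported in $[-\frac15,\frac15]^2$. We write $\Sigma(\varphi_0,\psi_0)=(\sigma^0_\lambda)$.

For later use, note that the Fourier transform of $u(B_0^lA^j\cdot)$ is $8^{-j}\hat u(\xi^{j,l})$, where
$$\xi^{j,l}:=(4^{-j}\xi_1,\ 2^{-j}\xi_2-l4^{-j}\xi_1),\qquad \xi^{j,l}_2/\xi^{j,l}_1=2^j\xi_2/\xi_1-l.\tag{4}$$

**Lemma 6.** *The system $(\sigma^0_\lambda)$ is a frame with bounds $1$ and $3$. Every $f\in\mathcal F$ has an expansion $f=\sum_\mu d_\mu\sigma^0_\mu$ with $\sum_\mu(|\mu|+2)|d_\mu|^p\le C_p$ for all $p>2/3$.*

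*Proof.* Both generators have spectrum in $[-\frac12,\frac12]^2$. The frame operator is therefore the Fourier multiplier with symbol
$$\mathfrak m(\xi)=\hat\varphi_0(\xi)^2+\mathfrak m_0(\xi_1,\xi_2)+\mathfrak m_0(\xi_2,\xi_1),\qquad \mathfrak m_0(\xi):=\sum_{j\ge0}\sum_{|l|\le2^j}\hat\psi_0(\xi^{j,l})^2 .$$
We have $\mathfrak m_0\le1$, with equality if $|\xi_1|\ge\max(\frac18,|\xi_2|)$. Hence $1\le\mathfrak m\le3$.

By (1) it now suffices to show that the canonical dual consists of molecules of every regularity. This is clear on $\Lambda_{-1}$. For $d=0$ the dual generators have the Fourier transforms
$$\hat\psi_0(\xi)\big/\mathfrak m\big(4^j\xi_1,\,2^j(l+z)\xi_1\big),\qquad z:=\xi_2/\xi_1 .$$
On the support of $\hat\psi_0$, the low-pass term of the denominator occurs only for $j=0$. The other terms are the squares of
$$w_1(4^{j-j'}\xi_1)\,w_2\big(2^{j'-j}(l+z)-l'\big)\quad\text{and}\quad w_1\big(4^{-j'}2^j(l+z)\xi_1\big)\,w_2\Big(\frac{2^{j+j'}}{l+z}-l'\Big).$$
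The second expression vanishes unless $|l+z|\sim2^j$, and both vanish unless $|j-j'|\lesssim1$. So boundedly many terms are active at each point, and their derivatives of each order are bounded uniformly in $j$ and $l$. The Fourier transforms of the dual generators are thus bounded in $C^\infty$, and they are supported in a fixed compact set disjoint from $\{\xi_1=0\}$. The case $d=1$ is symmetric. □

To measure perturbations, let $\|u\|_{\mathcal B}$ be the norm of the operator
$$L_2(\mathbb R^2)\to\ell_2,\qquad f\mapsto\big(\langle f,2^{3j/2}u(B_0^lA^j\cdot-k)\rangle\big)_{j\ge0,\ l\in\mathbb Z,\ k\in\mathbb Z^2}.$$
Since all integer shears are included, $\|u\circ B_0\|_{\mathcal B}=\|u\|_{\mathcal B}$. Let $[u]\le\|u\|_{\mathcal B}$ be the corresponding norm with $j=l=0$ only, so that $[u]^2=\operatorname{ess\,sup}_\xi\sum_{k\in\mathbb Z^2}|\hat u(\xi+k)|^2$. Lemma 6 and the triangle inequality show that
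$$[\varphi-\varphi_0]+\sqrt2\,\|\psi-\psi_0\|_{\mathcal B}\le\tfrac14\quad\Longrightarrow\quad\Sigma(\varphi,\psi)\text{ is a frame with bounds }\tfrac12\text{ and }4.\tag{5}$$

## 3 The Saturation Result

For a shearlet frame of regularity $R_0$, trees of *dual* elements approximate $\mathcal F$ at the rate $n^{-1+\varepsilon}$ [4, Corollary 19]. We ask which rates are possible for trees of the frame elements themselves. A Neumann series, used in a similar way in [5], gives a first restriction.

**Proposition 7.** *For every frame $\Sigma(\varphi,\psi)$ of regularity $R_0$ there is $s>0$ with $\sup_{f\in\mathcal F}t_n(f)\lesssim n^{-s}$.*

*Proof.* Choose frame bounds $\alpha_1<\alpha_2$. Put $\varrho:=1-\alpha_1/\alpha_2$, $S:=\mathcal C^*\mathcal C$ and $\Gamma:=\mathcal C\mathcal C^*$. Then $f=\sum_{i\ge0}\mathcal C^*c^{(i)}$ with
$$c^{(i)}:=\alpha_2^{-1}\,\mathcal C(\mathrm{Id}-S/\alpha_2)^if=\alpha_2^{-1}(\mathrm{Id}-\Gamma/\alpha_2)^i\,\mathcal Cf .$$
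The first expression gives $\|c^{(i)}\|_2\lesssim\varrho^i$. By (2), the Gramian $\Gamma$ is bounded on $\ell_1$ with the weight $|\lambda|+2$. So the second expression, together with (1) and (3), gives $\|(c^{(i)})^\sharp\|_1\lesssim K^i$ for some $K\ge2$. We split the series at $i=J$ and obtain $t_n(f)\lesssim n^{-1/2}K^J+\varrho^J$ from Lemma 5. Now take $K^J\sim n^{1/4}$. □

Our main result says that this is all that can be asserted in general.

**Theorem 8.** *For every $s>0$ there are real band-limited Schwartz functions $\varphi,\psi$, with $\hat\psi=0$ near $\{\xi_1=0\}$, such that $\Sigma(\varphi,\psi)$ is a frame with bounds $\frac12$ and $4$ and has the following properties.*

*(a) For every nonzero compactly supported $f\in L_2(\mathbb R^2)$ there is $c_f>0$ with $e_n(f)\ge c_f\,n^{-s}$ for all $n\ge1$.*

*(b) If $s<1$, then $\sup_{f\in\mathcal F}t_n(f)\lesssim n^{-s}$.*

*In particular, if $s<1$, then $e_n(f)\sim t_n(f)\sim n^{-s}$ for every nonzero $f\in\mathcal F$, with constants depending on $f$.*

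These frames have every regularity $R$. To construct them, let $Z:=[-\frac1{50},\frac1{50}]^2$ and $\omega:=(\frac13,0)$. Then $\hat\psi_0=1$ on $\pm\omega+2Z$, and
$$A^j\omega=4^j\omega\in\omega+\mathbb Z^2\qquad(j\ge0).\tag{6}$$
Let $\beta$ be a real even Schwartz function with $0\le\hat\beta\le1$, with $\hat\beta=1$ on $Z$, and with spectrum in $2Z$. Choose an integer $m\ge1$ such that
$$r:=8^{-ms}\le\tfrac18,$$
and define
$$\tau_i(x):=2\cos(2\pi4^{mi}x_1/3)\,\beta(x),\qquad\varphi:=\varphi_0,\qquad\psi:=\psi_0-r\tau_1 .$$

We have $\hat\tau_1=\hat\beta(\cdot-4^m\omega)+\hat\beta(\cdot+4^m\omega)$. By (6), the integer translates of the support of $\hat\tau_1$ are disjoint. By (4), for each $\xi$ there is at most one pair $(j,l)$ with $\hat\tau_1(\xi^{j,l})\ne0$. Hence $\|\tau_1\|_{\mathcal B}\le1$, and (5) gives the frame bounds.

For the lower bound we follow a function along the frequencies $4^{mi}\omega$. Put $\beta_i:=8^{mi}\beta(A^{mi}\cdot)$ and
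$$\Pi_iu:=\beta_i*\big(\mathbf e(-4^{mi}x_1/3)\,u\big),\qquad L_J:=\sum_{i=0}^Jr^{-i}\,\Pi_i .$$
Thus $\widehat{\Pi_iu}(\xi)=\hat\beta(A^{-mi}\xi)\,\hat u(\xi+4^{mi}\omega)$, and $L_J$ has norm at most $2r^{-J}$ on $L_2$.

**Lemma 9.** *If $\lambda=(mJ,0,k,0)$, then $L_J\sigma_\lambda$ is a multiple of $\beta_J(\cdot-A^{-mJ}k)$. For all other $\lambda\in\Lambda$ we have $L_J\sigma_\lambda=0$.*

*Proof.* Let $j=mi$. The function $\Pi_iu$ depends only on the values of $\hat u$ on $A^j(\omega+2Z)$. On this box
$$4^{-j}\xi_1\in[\tfrac14,\tfrac38],\qquad|2^j\xi_2/\xi_1|\le\tfrac16 .$$
The box misses the spectrum of $\varphi$. It also misses the spectra of the elements with $d=1$, which lie in $\{|\xi_1|\le2|\xi_2|\}$.

Next, $\hat\psi(\xi)\neq0$ implies $|\xi_1|\in(\frac3{32},\frac12)\cup4^m[\frac14,\frac38]$ and $|\xi_2/\xi_1|\le\frac23$. By (4), an element $\sigma_{(j',l,k,0)}$ is therefore annihilated by $\Pi_i$ unless $j'\in\{j,j-m\}$ and $l=0$.

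It remains to consider $\lambda=(mi,0,k,0)$, for which only $\Pi_i\sigma_\lambda$ and $\Pi_{i+1}\sigma_\lambda$ can be nonzero. We have
$$\hat\sigma_\lambda(\xi)=8^{-mi/2}\,\hat\psi(A^{-mi}\xi)\,\mathbf e(-k\cdot A^{-mi}\xi).$$
Using (6) and $\hat\beta_{i+1}\hat\beta_i=\hat\beta_i$, we find
$$\Pi_i\sigma_\lambda=8^{-mi/2}\,\mathbf e(-k_1/3)\,\beta_i(\cdot-A^{-mi}k),\qquad\Pi_{i+1}\sigma_\lambda=-r\,\Pi_i\sigma_\lambda .$$
For $i<J$ these two terms cancel in $L_J\sigma_\lambda$. For $i=J$ only the first occurs, and for $i>J$ neither does. □

In contrast, no compactly supported function other than zero is annihilated in the limit.

**Lemma 10.** *Let $f\in L_2(\mathbb R^2)$ be nonzero and compactly supported, and let $U:=\mathbb R^2\setminus\operatorname{supp}f$. Then $L_Jf$ converges locally uniformly on $U$ to a continuous function $F\not\equiv0$.*

*Proof.* At distance at least $\delta$ from $\operatorname{supp}f$ we have $|\Pi_if|\le C_N8^{mi}(2^{mi}\delta)^{-N}\|f\|_1$ for every $N$. This proves the convergence. Now consider
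$$D:=\sum_{i\ge0}r^{-i}\big(\Pi_if-\mathbf e(-4^{mi}x_1/3)f\big),\qquad \hat D=\sum_{i\ge0}r^{-i}(\hat\beta_i-1)\,\hat f(\cdot+4^{mi}\omega).$$
The $i$-th term of $\hat D$ is bounded by $r^{-i}\|f\|_1$ and vanishes on $A^{mi}Z$. The series for $\hat D$ is therefore locally finite and polynomially bounded. So both series converge as tempered distributions, and $D=F$ on $U$.

We have $\hat D=0$ on $Z$ and $\hat D=-\hat f(\cdot+\omega)$ on $A^mZ\setminus2Z$. The latter set has interior points, and $\hat f$ is real analytic and not identically zero. It follows that $\hat D$ is not real analytic. Hence $D$ does not have compact support, and $F\not\equiv0$. □

The next lemma allows us to handle arbitrary coefficients. Its proof is a dimension count in the spirit of [11, 13].

**Lemma 11.** *Let $Q$ be a rectangle centred at the origin, let $G\in L_2(\mathbb R^2)$ have spectrum in $Q$, and let $X$ be a set of at most $n$ points. Then there is $H\in L_2(\mathbb R^2)$ with spectrum in $3Q$ that vanishes on $X$ and satisfies*
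$$\|H-G\|_2^2\le n\|G\|_\infty^2/|Q| .$$

*Proof.* We work in the space of $L_2$ functions with spectrum in $2Q$. Let $V$ be the span of its reproducing kernels at the points of $X$. Let $(v_i)$ be an orthonormal basis of $V$ and $\pi_V$ the orthogonal projection onto $V$. For $\xi\in Q$, the function $G_\xi(x):=\mathbf e(\xi\cdot x)G(x)$ has spectrum in $2Q$. By Plancherel's theorem,
$$\int_Q\|\pi_VG_\xi\|_2^2\,d\xi\le\sum_i\int_{\mathbb R^2}|\langle G_\xi,v_i\rangle|^2\,d\xi=\sum_i\|G\overline{v_i}\|_2^2\le n\|G\|_\infty^2 .$$
Choose $\xi\in Q$ at which the first integrand is at most its mean, and put $H:=\mathbf e(-\xi\cdot x)(G_\xi-\pi_VG_\xi)$. □

*Proof of Theorem 8(a).* Let $F$ and $U$ be as in Lemma 10. Choose a real $\phi\in C_c^\infty(U)$ with $u:=\phi F\ne0$, and a band-limited Schwartz function $G$ with $\|G-u\|_2\le\frac14\|u\|_2$. Put $Q_J:=\frac14A^{mJ}Z$, and define $\phi_J$ by $\hat\phi_J:=\hat\phi\cdot\hat\beta(8A^{-mJ}\cdot)$.

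The function $\phi_J$ is real and has spectrum in $Q_J$. Moreover $\|\phi_J-\phi\|_\infty=O(2^{-NJ})$ for every $N$. Since $\|L_Jf\|_2\lesssim r^{-J}$, Lemma 10 gives
$$\phi_JL_Jf\to u\quad\text{in }L_2 .$$
Fix $J_0$ such that for all $J\ge J_0$ the spectrum of $G$ lies in $Q_J$ and $\|\phi_JL_Jf-u\|_2\le\frac16\|u\|_2$. Given $n$, let $J\ge J_0$ be minimal with
$$n\|G\|_\infty^2/|Q_J|\le\tfrac1{16}\|u\|_2^2 .$$
Then $8^{mJ}\lesssim n$, with a constant depending on $f$.

Let $g$ be any linear combination of $n$ frame elements. By Lemma 9, $L_Jg$ is a combination of translates $\beta_J(\cdot-x)$ with $x\in X$, where $|X|\le n$. Take $H$ from Lemma 11 with $Q=Q_J$, so that $\|H-u\|_2\le\frac12\|u\|_2$. The product $\phi_JH$ vanishes on $X$ and has spectrum in $A^{mJ}Z$, where $\hat\beta_J=1$. Hence $\langle L_Jg,\phi_JH\rangle=0$, and
$$|\langle L_J(f-g),\phi_JH\rangle|=|\langle\phi_JL_Jf,H\rangle|\ge|\langle u,H\rangle|-\tfrac16\|u\|_2\|H\|_2\ge\tfrac14\|u\|_2^2 .$$
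The left-hand side is at most $3r^{-J}\|f-g\|_2\|\phi_J\|_\infty\|u\|_2$. We conclude that
$$\|f-g\|_2\gtrsim r^J=8^{-mJs}\gtrsim n^{-s}.\qquad\square$$

For the upper bound we expand the reference generator in the new frame.

**Lemma 12.** *In $L_2(\mathbb R^2)$ we have*
$$\psi_0=\psi+\sum_{i\ge1}r^i\sum_{k\in\mathbb Z^2}\tau_i(A^{-mi}k)\,\psi(A^{mi}\cdot-k).$$

*Proof.* Fix $i\ge1$. Let $b:=\beta\circ A^{-mi}$ and $u:=\tau_i\circ A^{-mi}=2\cos(2\pi x_1/3)\,b$. The spectrum of $b$ lies in $Z$. By Poisson summation, the function $\sum_ku(k)\psi(\cdot-k)$ has the Fourier transform $\hat\psi\sum_k\hat u(\cdot+k)$.

The periodization consists of copies of $\hat b$ centred at the points of $\pm\omega+\mathbb Z^2$. Multiplication by $\hat\psi_0$ selects the copies at $\pm\omega$. By (6), multiplication by $\hat\tau_1$ selects those at $\pm4^m\omega$. After dilation by $A^{mi}$ we obtain
$$\sum_k\tau_i(A^{-mi}k)\,\psi(A^{mi}\cdot-k)=\tau_i-r\tau_{i+1}.$$
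We multiply by $r^i$ and sum over $i$. The series telescopes to $r\tau_1=\psi_0-\psi$. □

*Proof of Theorem 8(b).* Choose $p\in(\frac23,1]$ with $s':=\frac1p-\frac12>s$. Let $\mu=(j,l,k,0)$. Since $A^tB_0^l=B_0^{2^tl}A^t$, Lemma 12 yields
$$\sigma^0_\mu=\sigma_\mu+\sum_{i\ge1}\mathcal C^*c^{\mu,i}.$$
Here $c^{\mu,i}$ is supported on the indices $(j+mi,2^{mi}l,k',0)$ with $k'\in\mathbb Z^2$, where it takes the values
$$r^i\,8^{-mi/2}\,\tau_i(A^{-mi}k'-k).$$
In particular $\|c^{\mu,i}\|_2\lesssim r^i$.

For $0\le t\le mi$, the ancestor of such an index at scale $j+t$ is $(j+t,2^tl,k'',0)$ with $k''=\lfloor A^{t-mi}k'\rfloor$. By the decay of $\beta$, the value of $(c^{\mu,i})^\sharp$ there is
$$\lesssim r^i\,8^{-mi/2}\,(1+|A^{-t}k''-k|)^{-4}.$$
So scale $j+t$ contributes $\lesssim(r^i8^{-mi/2})^p\,8^t$ to $\|(c^{\mu,i})^\sharp\|_p^p$. Each of the $j+1$ scales below $j$ contributes no more than scale $j$ does. Therefore
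$$\|(c^{\mu,i})^\sharp\|_p^p\lesssim(j+2)\,8^{mip(s'-s)} .$$
The same holds for $d=1$, while $\sigma^0_\mu=\sigma_\mu$ for $\mu\in\Lambda_{-1}$.

Now let $f=\sum d_\mu\sigma^0_\mu$ as in Lemma 6. Put $c^{(0)}:=(d_\mu)$, and $c^{(i)}:=\sum_{|\mu|\ge0}d_\mu c^{\mu,i}$ for $i\ge1$. Then $f=\sum_i\mathcal C^*c^{(i)}$ with
$$\|c^{(i)}\|_2\lesssim8^{-mis},\qquad\|(c^{(i)})^\sharp\|_p\lesssim8^{mi(s'-s)},$$
uniformly over $\mathcal F$. We split the series at an index $J$ with $8^{mJ}\sim n$. Lemma 5 gives $t_n(f)\lesssim n^{-s'}n^{s'-s}+n^{-s}\lesssim n^{-s}$. □

## 4 Slow Approximation for Compactly Supported Systems

Lemma 9 relies on exact frequency supports, which compactly supported generators do not have. In their place we use the Radon projections
$$P_lu(t):=\int_{\mathbb R}u(t+ly,y)\,dy,\qquad l\in\mathbb Z,\qquad P:=P_0 .$$

**Theorem 13.** *Let $R\ge1$ be an integer and $0<\varepsilon<1$. There are real compactly supported $\varphi,\psi\in C^R(\mathbb R^2)$ such that $\Sigma(\varphi,\psi)$ is a frame of regularity $R$ with bounds $\frac12$ and $4$, and such that the following holds.*

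*Let $f\in L_2(\mathbb R^2)$ be supported in $[0,1]^2$, and assume that $|Pf|$ is bounded away from zero on some interval of length $\varepsilon$. Then there is $c_f>0$ such that every sum $g=\sum_{\lambda\in I}c_\lambda\sigma_\lambda$ with $|I|\le n$ satisfies*

*(a) $\|f-g\|_2\ge c_f\,n^{-1/2-\varepsilon}$;*

*(b) $\|f-g\|_2\ge c_f\,T^{-1/2}n^{-\varepsilon}$, if $\operatorname{supp}g\subset\mathbb R\times[-T,T]$ with $T\ge1$;*

*(c) $\|f-g\|_2\ge c_f\,(1+\|c\|_2)^{-1}n^{-\varepsilon}$.*

The hypothesis on $f$ holds, for example, for every $C^\infty$ element of $\mathcal F$ that is positive on $(0,1)^2$. Part (b) applies with a fixed $T$ to all trees with roots in a fixed finite set. Part (c) applies, with bounded $\|c\|_2$, to all partial sums of an expansion of $f$ with $\ell_2$ coefficients.

We will arrange that every shearlet has integral zero over the vertical lines through a Cantor set of dimension close to one. The corrections that achieve this are highly oscillatory, and the next lemma controls their effect on the frame bounds.

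**Lemma 14.** *Let $1\le\Omega\le\Omega'$ and $W(\xi):=(\Omega^4\xi_1^{-4}+1+\xi_1^2/\Omega'^2)(1+\xi_2^2)$. With absolute constants,*
$$\|u\|_{\mathcal B}^2\lesssim\Big(1+\log\frac{\Omega'}\Omega\Big)\operatorname*{ess\,sup}_\xi\sum_{k\in\mathbb Z^2}(W|\hat u|^2)(\xi+k).\tag{7}$$
*If $v\in C^3(\mathbb R)$ and $\chi\in C^1(\mathbb R)$ are each supported in an interval of length one, then*
$$\|v''\otimes\chi\|_{\mathcal B}\lesssim\Big(1+\log\frac{\Omega'}\Omega\Big)^{1/2}\Big(\Omega^2\|v\|_2+\|v''\|_2+\frac{\|v'''\|_2}{\Omega'}\Big)\big(\|\chi\|_2+\|\chi'\|_2\big).\tag{8}$$

*Proof.* Let $\Theta$ be the supremum in (7). Periodization and the Cauchy–Schwarz inequality give $\sum_k|\langle f,u(\cdot-k)\rangle|^2\le\Theta\int|\hat f|^2/W$. After a change of variables for each pair $(j,l)$, it suffices to bound $\sum_{j,l}W(\xi^{j,l})^{-1}$. With $t:=4^{-j}|\xi_1|$, the sum over $l$ is
$$\lesssim\frac{1+1/t}{\Omega^4t^{-4}+1+t^2/\Omega'^2}\lesssim\min\{(t/\Omega)^3,\ 1,\ (\Omega'/t)^2\}.$$
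Summation over $j$ proves (7). Estimate (8) follows, because $\sum_{k\in\mathbb Z}|\hat w(t+k)|^2=\|w\|_2^2$ whenever $w$ is supported in an interval of length one. □

We now fix
$$M:=4R+4,\qquad q:=\lceil12/\varepsilon\rceil,\qquad\gamma:=4^{-q}.$$
We have $\psi_0=\partial_1^M\Psi_0$ for a real Schwartz function $\Psi_0$. By (7), the map $\Psi\mapsto\partial_1^M\Psi$ is continuous from the Schwartz space to the norm $\|\cdot\|_{\mathcal B}$. So we can choose real $\varphi_*,\Psi_*\in C_c^\infty$ such that $\psi_*:=\partial_1^M\Psi_*$ satisfies
$$[\varphi_*-\varphi_0]+\sqrt2\,\|\psi_*-\psi_0\|_{\mathcal B}\le\tfrac18 .\tag{9}$$
Let $\rho\ge1$ be an integer such that $\varphi_*$ and $\Psi_*$ are supported in $[-\rho,\rho]^2$.

Let $K_N$ be the set of $t\in\mathbb R$ for which the first $N$ base-$4$ digits of $t-\lfloor t\rfloor$ contain neither $q$ consecutive zeros nor $q$ consecutive threes. These sets are $1$-periodic and decrease with $N$. Each $K_N$ is a union of $4$-adic intervals of length $4^{-N}$, and
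$$K_q=\mathbb Z+[\gamma,1-\gamma),\qquad4^jK_{N+j}\subset K_N,\qquad|K_N\cap[0,1]|\le(1-\gamma)^{\lfloor N/q\rfloor}.\tag{10}$$
A number lies in $K_N$ if its digits in the positions $q,2q,\dots$ up to $N$ all equal one. Hence every $4$-adic interval $I_0$ of length $4^{1-q}$ satisfies
$$|K_N\cap I_0|\ge4^{-N/q}\,|I_0| .\tag{11}$$

Let $h\ge q$ be a large integer, to be chosen later. Up to and including Proposition 17, implicit constants may depend on the objects fixed so far but not on $h$. Constants that may depend on $h$ are written $C_h$.

Let $\theta^*$ be the indicator function of the $4^{-h}$-neighbourhood of $K_h$, mollified at scale $4^{-h}$. By (10), its mean $\bar\theta$ over a period is at most $3(1-\gamma)^{\lfloor h/q\rfloor}$, and we take $h$ so large that $\bar\theta\le\frac12$. The function $\theta:=(\theta^*-\bar\theta)/(1-\bar\theta)$ is smooth and $1$-periodic with mean zero. With $\kappa:=(1-\gamma)^{1/(2q)}\in(\frac14,1)$, it satisfies
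$$\theta=1\text{ on }K_h,\qquad|\theta|\le1,\qquad\|\theta\|_{L_2(0,1)}\lesssim\kappa^h,\qquad|\theta'|\lesssim4^h .\tag{12}$$

**Lemma 15.** *Let $\Omega=4^N$ with an integer $N\ge0$. There is a linear map $a\mapsto v=V_Na$ from $C^M[0,1]$ to the $C^{2M}$ functions supported in $[\frac\gamma2,1-\frac\gamma2]$ such that $v^{(M)}=a$ on $K_{N+h}\cap[0,1]$. Uniformly in $N$, it satisfies*
$$\|v^{(i)}\|_\infty\le C_h\,\Omega^{i-M}\|a\|_{C^M}\qquad(0\le i\le2M),\tag{13}$$
$$\Omega^2\|v^{(M-2)}\|_2+\|v^{(M)}\|_2+(16^h\Omega)^{-1}\|v^{(M+1)}\|_2\lesssim\kappa^h\|a\|_{C^M}.\tag{14}$$

*Proof.* Fix a smooth function $\zeta$ that is supported in $[\frac\gamma2,1-\frac\gamma2]$ and equals one on $[\gamma,1-\gamma]$. Let $v_0$ be the $M$-fold primitive of $\zeta a\,\theta(\Omega\cdot)$ that vanishes near $0$, and put $v:=\zeta v_0$. The interpolation property follows from (10) and (12).

Let $\theta_i$ be the $i$-fold periodic primitive of $\theta$ with mean zero. Then $\|\theta_i(\Omega\cdot)\|_{L_2(0,1)}\lesssim\kappa^h$. For $1\le i\le M$, integrating by parts $i$ times gives
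$$\Omega^iv_0^{(M-i)}(t)=(\zeta a)(t)\,\theta_i(\Omega t)+(-1)^i\int_0^t\partial_y^i\Big[\frac{(t-y)^{i-1}}{(i-1)!}(\zeta a)(y)\Big]\theta_i(\Omega y)\,dy .$$
On $[0,1]$ the right-hand side has supremum norm at most $C_h\|a\|_{C^M}$ and $L_2$ norm $\lesssim\kappa^h\|a\|_{C^M}$.

The derivatives of order at least $M$ are estimated directly from $v_0^{(M)}=\zeta a\,\theta(\Omega\cdot)$. In particular, (12) gives $\|v_0^{(M)}\|_2\lesssim\kappa^h\|a\|_{C^M}$ and $\|v_0^{(M+1)}\|_2\lesssim4^h\Omega\|a\|_{C^M}$. Leibniz' rule now yields (13) and (14). □

Next we lift these functions to the plane, once for each shear. Let $m$ be another large integer, and let $m_l$ be the least integer with
$$\Omega_l:=4^{m_l}\ge4^m\langle l\rangle^3 .$$
Let $X_l$ be the Banach space of real $C^M$ functions on $\mathbb R$ that vanish outside $[-\rho\langle l\rangle,\rho\langle l\rangle]$. This interval contains the support of $P_lu$ whenever $u$ is supported in $[-\rho,\rho]^2$.

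**Lemma 16.** *There are linear maps $U_l:X_l\to C^M(\mathbb R^2)$ with the following properties. The function $U_la$ is real, is supported in $[-\rho,\rho]^2$ and has $M$ vanishing moments in $x_1$. Uniformly in $l$, $l'$ and $m$,*
$$P_lU_la=a\quad\text{on }K_{m_l+h},\tag{15}$$
$$\|U_la\|_{C^R}\le C_h\,\langle l\rangle^{R+2}\,\Omega_l^R\,\|a\|_{C^M},\tag{16}$$
$$\|U_la\|_{\mathcal B}\lesssim\sqrt h\,\kappa^h\langle l\rangle^3\|a\|_{C^M},\tag{17}$$
$$\|P_{l'}U_la\|_{C^M}\le C_h\,|l-l'|^{-M}\langle l\rangle^{2M+1}\,\Omega_l^{-M}\|a\|_{C^M}\qquad(l'\ne l).\tag{18}$$

*Proof.* Let $k$ be an integer with $-\rho\langle l\rangle\le k<\rho\langle l\rangle$. The intervals $[-\rho-k,\rho-1-k]$ and $[-\rho|l|,\rho|l|]$ intersect. So there is $y_0\in[-\rho,\rho]$ with $[k,k+1]+ly_0\subset[-\rho,\rho]$.

Choose an interval in $[-\rho,\rho]$ of length $\gamma/(2\langle l\rangle)$ that contains $y_0$. Let $\chi_{l,k}$ be a smooth bump on this interval with integral one and $\|\chi_{l,k}^{(i)}\|_\infty\lesssim\langle l\rangle^{i+1}$ for $i\le2M$. With $v_k:=V_{m_l}(a(\cdot+k))$ we define
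$$U_la(x):=\sum_kv_k^{(M)}(x_1-lx_2-k)\,\chi_{l,k}(x_2).$$
The sum has $2\rho\langle l\rangle$ terms. On the support of the $k$-th term we have $|lx_2-ly_0|\le\gamma/2$, and therefore $|x_1|\le\rho$. The moment conditions are clear.

Since $P_lU_la=\sum_kv_k^{(M)}(\cdot-k)$, Lemma 15 gives (15). Estimate (16) follows from (13). For (17) we remove the shear, which does not change $\|\cdot\|_{\mathcal B}$. We then apply (8) to each term, with $v=v_k^{(M-2)}(\cdot-k)$, $\Omega=\Omega_l$ and $\Omega'=16^h\Omega_l$, and use (14).

Finally, let $l'\neq l$ and $0\le i\le M$. Integration by parts gives
$$(P_{l'}U_la)^{(i)}(t)=(l-l')^{-M-i}\sum_k\int v_k\big(t+(l'-l)y-k\big)\,\chi_{l,k}^{(M+i)}(y)\,dy .$$
Now (18) follows from (13) and $\|\chi_{l,k}^{(M+i)}\|_1\lesssim\langle l\rangle^{2M}$. □

By (18), a correction made in one direction is almost invisible in all the others. We can therefore make all corrections simultaneously.

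**Proposition 17.** *There are real $\varphi,\psi\in C^R$ supported in $[-\rho,\rho]^2$ and an integer $N_0$ such that $\Sigma(\varphi,\psi)$ is a frame of regularity $R$ with bounds $\frac12$ and $4$, and*
$$P\sigma_\lambda=0\quad\text{on }K_{3J+N_0}\qquad\text{whenever }J\ge0\text{ and }|\lambda|\le J.\tag{19}$$

*Proof.* Let $X$ be the Banach space of sequences $a=(a_l)_{l\in\mathbb Z}$ with $a_l\in X_l$ and
$$\|a\|_X:=\sup_l\langle l\rangle^M\|a_l\|_{C^M}<\infty .$$
Since $lP_l\partial_1=-P_l\partial_2$ and $\psi_*=\partial_1^M\Psi_*$, the sequence $a^*:=(P_l\psi_*)_l$ belongs to $X$. Define
$$(\mathcal Na)_{l'}:=\sum_{l\ne l'}P_{l'}U_la_l .$$
From (18) and $\langle l'\rangle\le2\langle l\rangle|l-l'|$ we obtain
$$\|\mathcal N\|_{X\to X}\le C_h\sum_l\langle l\rangle^{2M+1}\Omega_l^{-M}\le C_h4^{-mM}\sum_l\langle l\rangle^{1-M}.$$
For given $h$, choose $m$ such that this is at most $\frac12$. Then the equation $a+\mathcal Na=a^*$ has a solution with $\|a\|_X\le2\|a^*\|_X$. This bound does not depend on $h$. We put
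$$\psi:=\psi_*-\sum_{l\in\mathbb Z}U_la_l,\qquad\varphi:=\varphi_*-U_0P\varphi_* .$$

By (16), the terms of the series have $C^R$ norm $O(\langle l\rangle^{4R+2-M})=O(\langle l\rangle^{-2})$ for fixed $h$ and $m$. So $\psi$ belongs to $C^R$, is supported in $[-\rho,\rho]^2$ and has $M$ vanishing moments in $x_1$. By (17),
$$[\varphi-\varphi_*]+\sqrt2\,\|\psi-\psi_*\|_{\mathcal B}\lesssim\sqrt h\,\kappa^h .$$
We now fix $h$ so large that the left-hand side is at most $\frac18$. The frame bounds then follow from (9) and (5).

By construction $P_l\psi=a_l-P_lU_la_l$, which vanishes on $K_{m_l+h}$ by (15). Likewise $P\varphi=0$ on $K_{m+h}$. For $\lambda=(j,l,k,0)$, a change of variables gives
$$P\sigma_\lambda(t)=2^{j/2}\,P_l\psi(4^jt+lk_2-k_1).$$
By (10) this vanishes on $K_{j+m_l+h}$. Moreover $m_l\le m+2j+2$, because $|l|\le2^j$. For $d=1$ we have $P\sigma_\lambda\equiv0$, since $\psi^{(1)}$ has integral zero in $x_2$. Hence (19) holds with $N_0:=m+h+2$. □

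*Proof of Theorem 13.* We use the frame of Proposition 17. Constants may now depend on this frame and on $f$. Each $\sigma_\lambda$ is supported in a parallelogram of diameter at most $C_12^{-|\lambda|}$. Since $2\cdot4^{1-q}\le\varepsilon$, we have $|Pf|\gtrsim1$ on some $4$-adic interval $I_0$ of length $4^{1-q}$. By (11), there is $c_1>0$ with
$$|K_{3J+N_0}\cap I_0|\ge c_12^{-6J/q}\qquad(J\ge0).$$

Let $J\ge0$ be minimal with $2^{J/2}\ge2C_1n/c_1$. From $K_{3J+N_0}\cap I_0$ we remove the projections onto the $x_1$-axis of the supports of all $\sigma_\lambda$ with $\lambda\in I$ and $|\lambda|>J$. The removed set has measure at most $C_1n2^{-J}\le\frac12c_12^{-6J/q}$, because $q\ge12$. By (19), the remaining set $E$ satisfies
$$|E|\gtrsim n^{-12/q}\ge n^{-\varepsilon},\qquad P\sigma_\lambda=0\text{ on }E\ \text{ for all }\lambda\in I.\tag{20}$$

Let $Y$ be the projection of $\operatorname{supp}(f-g)$ onto the $x_2$-axis. By the Cauchy–Schwarz inequality,
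$$|E|\lesssim\int_E|Pf|^2=\int_E|P(f-g)|^2\le|Y|\,\|f-g\|_2^2 .$$
We always have $|Y|\lesssim n$, and in case (b) we have $|Y|\le2T$. This proves (a) and (b).

For (c), let $\Delta\ge1$ bound the diameters of all the parallelograms, and let $N\ge1$ be an integer. Each parallelogram meets at most one of the sets $\{|x_2|=2\Delta i\}$ with $1\le i\le N$. So there is a height $y=2\Delta i$ with the following property. If $g_1$ is the sum of those terms of $g$ whose parallelograms meet $\{|x_2|=y\}$, then $\|g_1\|_2\lesssim N^{-1/2}\|c\|_2$.

Every other term is supported either inside or outside the strip $\{|x_2|<y\}$. Thus (20) gives, for almost every $t\in E$,
$$Pf(t)=\int_{-y}^y(f-g)(t,x_2)\,dx_2+\int_{-y}^yg_1(t,x_2)\,dx_2 .$$
The function $g_1$ is supported within distance $\Delta$ of the two lines $|x_2|=y$. Taking norms in $L_2(E)$, we obtain
$$|E|^{1/2}\lesssim N^{1/2}\|f-g\|_2+N^{-1/2}\|c\|_2 .$$
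Choose $N:=\lceil C(1+\|c\|_2)^2/|E|\rceil$ with $C$ so large that the last term can be absorbed. This yields $\|f-g\|_2\gtrsim|E|/(1+\|c\|_2)$, and (c) follows from (20). □

## 5 Applications to Dual Frames and Image Coding

A *dual* of $\Sigma(\varphi,\psi)$ is a frame $(\tilde\sigma_\lambda)$ such that $f=\sum\langle f,\tilde\sigma_\lambda\rangle\sigma_\lambda$ for all $f\in L_2(\mathbb R^2)$. A redundant frame has many duals, and one might hope that at least one of them is as regular as the frame. Our examples rule this out. They also show that no amount of regularity makes analysis and synthesis sparsity equivalent for all shearlet frames.

**Corollary 18.** *Let $\frac23<p<2$ and $R\ge R_0$. There are a band-limited shearlet frame of every regularity and a compactly supported shearlet frame of regularity $R$, each with the following properties.*

*(i) There is $f\in\mathcal F\cap C^\infty$ with $\mathcal Cf\in\ell_p$ that has no expansion $f=\sum c_\lambda\sigma_\lambda$ with $c\in\ell_p$.*

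*(ii) No dual frame is a system of shearlet molecules of regularity $R_0$.*

*(iii) The Moore–Penrose inverse $\Gamma^+$ of the Gramian does not map $\ell_p$ into itself.*

*Proof.* Apply Theorems 8 and 13 with $s,\varepsilon<\frac1p-\frac12$. Take $f\in\mathcal F\cap C^\infty$ positive on $(0,1)^2$. By (1) we have $\mathcal Cf\in\ell_p$. If $f$ had an expansion with $c\in\ell_p$, its $n$ largest terms would have coefficients bounded in $\ell_2$ and error $O(n^{1/2-1/p})$. This contradicts Theorem 8(a) in the first case and Theorem 13(c) in the second, and (i) follows.

A dual of regularity $R_0$ would provide such an expansion by (1), which proves (ii). Finally, $\Gamma^+\mathcal Cf=\mathcal CS^{-1}f$ is the canonical coefficient sequence of $f$, so (i) implies (iii). □

We turn to coding. An encoder $\mathsf E$ of length $N$ maps $\mathcal F$ to strings of at most $N$ bits, and a decoder $\mathsf D$ maps strings to functions. Their distortion is
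$$d(\mathsf E,\mathsf D):=\sup_{f\in\mathcal F}\|f-\mathsf D(\mathsf E(f))\|_2 .$$
For a sufficiently regular compactly supported frame, the scheme of [4, Section 4] has distortion $O(N^{-1+\varepsilon})$ for every $\varepsilon>0$, and its decoder returns a sum of dual elements. In general the dual cannot be avoided, even if the decoder may use polynomially many more terms than it receives bits.

**Corollary 19.** *Let $a\ge1$, $0<\varepsilon<1$ and $R\ge R_0$. There is a compactly supported shearlet frame of regularity $R$ with the following property. Fix a finite set of roots. Suppose that $\mathsf E$ has length $N$, and that every output of $\mathsf D$ is a linear combination of frame elements over a tree with at most $N^a$ nodes and with roots in that set. Then*
$$d(\mathsf E,\mathsf D)\gtrsim N^{-\varepsilon}.$$
*For a suitable band-limited frame, the same bound holds for all decoders whose outputs are linear combinations of at most $N^a$ frame elements.*

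*Proof.* Apply Theorem 13(b) with $\varepsilon/a$ in place of $\varepsilon$, and Theorem 8(a) with $s=\varepsilon/a$. □

Our generators are built for the purpose, and we make no claim about the particular frames used in practice. Two questions on compactly supported frames are not answered here. The first is whether the exponent $\frac12$ in Theorem 13(a) can be lowered when neither the supports nor the coefficients are restricted. The second is whether slow approximation can occur with generators in $C_c^\infty$. Our construction yields only finite smoothness, since it spends about four vanishing moments on each derivative.
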